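\documentclass[12pt,letterpaper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib,enumerate}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand*{\eps}{\tilde{\epsilon}}
\newcommand*{\E}{\mathbb{E}}

\begin{document}
\title{Unimodal noise limits the cost of a bias of screening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{ch2011}, \cite{ll2019} and \cite{heinsalu2020} show that a higher signal can be worse news, so accepting all candidates above a cutoff need not be optimal. This note determines how much a cutoff can lose. The decision is to accept or reject, with any prior, any single-crossing payoff, independent additive noise with a density, and no capacity constraint. Regret is measured as a share of the total stake.

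Under symmetric unimodal noise, the regret of the best cutoff is at most the square root of the regret of the best rule, and exceeds the latter regret by at most $3-2\sqrt2\approx0.172$. Under unimodal noise, the corresponding constant is about $0.232$. The exact worst-case frontier is found for both classes, and Pareto noise with a vanishing tail index approaches all of it.

For a fixed bounded unimodal density, cutoffs are always within a constant factor of the optimal regret if and only if both tails have a bounded half-life. For Pareto or Student noise with tail index $\alpha$, the square root is replaced, up to a constant factor, by the sharp power $(1+\alpha)/(2+\alpha)$.
\end{abstract}

\section{Introduction}

For every nondegenerate bounded prior, \cite{ch2011} (CH) construct symmetric unimodal noise under which the posterior after some lower signal first order stochastically dominates the posterior after a higher one. \cite{ll2019} (LL) find that raising an acceptance cutoff can reduce the mean quality of those accepted. \cite{heinsalu2020} (H) upgrades the LL inequality to stochastic dominance and obtains reversals over a half-line of signals for thick-tailed noise, such as Pareto.\footnote{Result numbers for H refer to arXiv:1910.03117.} H concludes that an editor, a bank or an admissions office may gain from a non-monotone acceptance rule.

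This note asks how large that gain can be made. With unrestricted noise, the best rule can be almost perfect while every cutoff is almost useless. With unimodal noise, which includes the construction of CH and the exponential and Pareto examples of H, this is impossible: whenever all cutoffs do badly, every other rule has a substantial regret too. Theorem~\ref{thm:bound} gives the lower bound, and Theorem~\ref{thm:sharp} shows that it is exact at every level of regret. The worst case is approached by the Pareto noise of H, or by its two-sided version if symmetry is required. Theorems~\ref{thm:factor} and~\ref{thm:pareto} hold the noise fixed and relate the loss to its tails.

The classical benchmark is that cutoffs lose nothing under the monotone likelihood ratio property \citep{karlin1956,milgrom1981}, which for additive noise means a log-concave density. That thick-tailed noise makes extreme signals uninformative goes back at least to \cite{dawid1973}. \cite{gao2020} study the optimality and suboptimality of thresholding in sparse support recovery. \cite{lu2026} use the regret criterion below, with a linear payoff, to compare noise scales at a fixed cutoff. I know of no earlier worst-case comparison of the best cutoff with the best rule for unimodal noise. In form, Theorem~\ref{thm:bound} resembles the bound of \cite{cover1967} on the nearest neighbor error in terms of the Bayes error.

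Section~\ref{sec:bound} proves the lower bound. Section~\ref{sec:sharp} constructs the matching examples and computes the constants. Section~\ref{sec:fixed} treats a fixed noise distribution.

\section{The most that a cutoff can lose}
\label{sec:bound}

A decision maker observes $Z=X+\eps$, where the noise $\eps$ is independent of $X$ and has a pdf $f$. Accepting pays $u(X)$ and rejecting pays zero. The payoff is single-crossing: for some $\theta\in\mathbb{R}$, $u\leq0$ below $\theta$ and $u\geq0$ above $\theta$. The total stake is normalized to $\E|u(X)|=1$. A prior together with such a payoff is a \emph{screening problem}. Table~\ref{tab:notation} collects the notation.

\begin{table}[h!]
\centering
\caption{Notation.}
\label{tab:notation}
\begin{tabular}{ll}
\hline
$f$, $F$, $G=1-F$ & pdf, cdf and upper tail of the noise\\
$\mu_0(dx)=\max\{-u(x),0\}\,dF_X(x)$ & stake on bad types, a measure on $(-\infty,\theta]$\\
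$\mu_1(dx)=\max\{u(x),0\}\,dF_X(x)$ & stake on good types, a measure on $[\theta,\infty)$\\
$m_i=\mu_i(\mathbb{R})$, $q=\max\{m_0,m_1\}$ & total stakes, with $m_0+m_1=1$\\
$h_i(z)=\int f(z-x)\,\mu_i(dx)$ & stake-weighted signal densities\\
\hline
\end{tabular}
\end{table}

The \emph{regret} of accepting the signals in a set $A$ is the expected payoff lost relative to observing $X$:
\[
R(A)=\int_A h_0+\int_{\mathbb{R}\setminus A}h_1 .
\]
For $u=\pm1$, it is the probability of a wrong decision. Write $R(b)$ for the regret of accepting the signals above $b\in[-\infty,\infty]$. The regrets of the best rule and the best cutoff are
\[
R^*=\int\min\{h_0,h_1\},\qquad R^c=\min_b R(b).
\]
Accepting everyone and rejecting everyone are cutoff rules, so $R^*\leq R^c\leq 1-q\leq q$. A pdf is \emph{unimodal} if it is nondecreasing to the left of some point and nonincreasing to the right. Shifting the noise changes neither $R^*$ nor $R^c$, so the mode is taken to be zero.

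\begin{thm}
\label{thm:bound}
Let $\psi(y)=y+(1-y)\ln(1-y)$, with $\psi(1)=1$. In every screening problem,
\begin{enumerate}[(i)]
\item if $f$ is unimodal, then $R^*\geq q\,\psi(R^c/q)$;
\item if $f$ is symmetric and unimodal, then $R^*\geq (R^c)^2/q$.
\end{enumerate}
In particular, $R^c\leq\sqrt{2R^*}$ in case (i) and $R^c\leq\sqrt{R^*}$ in case (ii).
\end{thm}

\begin{proof}
Put $r=R^c$ and assume $r>0$. The idea is to match bad types with good types, starting at $\theta$ and moving outward. Let $x_0$ be a nonincreasing function on $(0,m_0)$ and $x_1$ a nondecreasing function on $(0,m_1)$ such that $x_i$ carries Lebesgue measure to $\mu_i$. For $s<1-q$, let $d(s)=x_1(s)-x_0(s)\geq0$. Define the overlap and the concentration function of the noise by
\[
W(d)=\int\min\{f(z),f(z-d)\}\,dz,\qquad Q(d)=\max_t\,[F(t+d)-F(t)].
\]
Since $h_i(z)\geq\int_0^{1-q}f(z-x_i(s))\,ds$, and a minimum of integrals is at least the integral of the minimum,
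\begin{equation}
\label{eq:pairs}
R^*\geq\int_0^{1-q}W(d(s))\,ds .
\end{equation}
The regret of a cutoff is
\[
R(b)=\int_0^q P_b(y)\,dy,\qquad P_b(y)=G(b-x_0(y))+F(b-x_1(y)),
\]
where the term containing $x_i$ is omitted for $y\geq m_i$. The function $P_b$ is nonincreasing, and $P_b\leq1$ because $x_0\leq x_1$. For $s<1-q$, some $b$ has $P_b(s)=1-Q(d(s))$. Therefore $r\leq s+(q-s)[1-Q(d(s))]$, which rearranges to
\begin{equation}
\label{eq:revenue}
Q(d(s))\leq\frac{q-r}{q-s}.
\end{equation}
Inequalities~(\ref{eq:pairs}) and~(\ref{eq:revenue}) hold for every pdf $f$.

(i) If $f$ is unimodal, then $f(z)-f(z-d)$ is nonnegative for $z<0$, nonincreasing on $(0,d)$ and nonpositive for $z>d$. It thus passes from nonnegative to nonpositive at some point $c$, and
\begin{equation}
\label{eq:overlap}
1-W(d)=\int[f(z)-f(z-d)]^+dz=\int_{c-d}^c f\leq Q(d).
\end{equation}
Combining (\ref{eq:pairs})--(\ref{eq:overlap}) and using $r\leq1-q$ gives
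\[
R^*\geq\int_0^r\left(1-\frac{q-r}{q-s}\right)ds=q\,\psi(r/q).
\]

(ii) If $f$ is also symmetric, one can take $c=d/2$, so $W(d(s))=2g(s)$ with $g(s)=G(d(s)/2)$. Let $I(s)=\int_s^{1-q}g$. Then~(\ref{eq:pairs}) reads $R^*\geq2I(0)$.

Fix $s<1-q$ and let $b$ be the midpoint of $x_0(s)$ and $x_1(s)$. For $y\in(s,1-q)$, the distances $b-x_0(y)$ and $x_1(y)-b$ are both at least $d(s)/2$. They sum to $d(y)$, so one of them is at least $d(y)/2$. By symmetry of the noise, $P_b(y)\leq g(s)+g(y)$. For $y\in(1-q,q)$, only one term is present and $P_b(y)\leq g(s)$. Hence
\[
r-s\leq(q-s)g(s)+I(s).
\]
The right side is a.e.\ the derivative of $-(q-s)I(s)$. Integrating over $s\in(0,r)$ yields
\[
\frac{r^2}{2}\leq qI(0)-(q-r)I(r)\leq\frac{qR^*}{2}.
\]
The last claim of the theorem follows from $q\leq1$ and $\psi(y)\geq y^2/2$.
\end{proof}

Inequality~(\ref{eq:revenue}) has the form of a cap on price times quantity. Its integration in part (i) is the familiar bound on total surplus in terms of monopoly profit, which is tight for the equal-revenue distribution \citep{neeman2003,condorelli2020}. The next section borrows the idea behind that distribution: it chooses the prior to make a whole range of cutoffs almost equally good.

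\section{Pareto noise is the worst case}
\label{sec:sharp}

For $\alpha>0$, let $|\eps|$ have the Pareto cdf $\Phi(t)=1-(1+t)^{-\alpha}$, $t\geq0$. Independently of $|\eps|$, let the sign of $\eps$ be positive with probability $\sigma$. For $\sigma=1$, the pdf is decreasing and strictly log-convex on $[0,\infty)$, so the noise satisfies the condition of Corollary~8 in H. For $\sigma=1/2$, the pdf is symmetric and unimodal.

The following theorem shows that these two families attain the bounds of Theorem~\ref{thm:bound} as $\alpha\to0$. In the limit, even accepting a fixed number of separate signal ranges does no better than a cutoff.

\begin{thm}
\label{thm:sharp}
Fix $\sigma\in\{1,\frac12\}$, $q\in[\frac12,1)$ and $r\in(0,1-q]$ with $r<\frac12$. There is a constant $C$ such that for every $\alpha\in(0,\frac14]$, some screening problem with a finitely supported prior and $m_0=q$ has the following properties under the above noise.
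\begin{enumerate}[(i)]
\item $|R^c-r|\leq C\alpha$, and every union $A$ of at most $k\geq1$ intervals has $R(A)\geq r-Ck\alpha$.
\item $R^*\leq q\,\psi(r/q)+C\alpha\ln\frac1\alpha$ if $\sigma=1$, and $R^*\leq r^2/q+C\alpha\ln\frac1\alpha$ if $\sigma=\frac12$.
\end{enumerate}
\end{thm}

\begin{proof}
All $O(\cdot)$ terms have constants that depend only on $\sigma$, $q$ and $r$. Since $t\Phi'(t)\leq\alpha$,
\begin{equation}
\label{eq:slow}
0\leq\Phi(\lambda t)-\Phi(t)\leq\alpha\ln\lambda\qquad\text{for }t\geq0,\ \lambda\geq1.
\end{equation}

\emph{The problem.} Define
\[
M(w)=\max\{0,\;q-(q-r)w^{-\sigma}\}\quad\text{for }w\in(0,1],\qquad M(0)=0.
\]
Because $r<q$, this function vanishes near zero. It is nondecreasing and Lipschitz, with $M(1)=r\leq1-q$. Let $w_j=\Phi(4^j)$, and choose $J\geq1$ with $w_J\geq1-\alpha$. Let $\mu_0$ put mass $q$ at $0$. Let $\mu_1$ be supported on $\{4^0,\dots,4^J\}$, with
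\[
\mu_1([0,4^j])=M(w_j)\quad\text{for }0\leq j<J,\qquad \mu_1([0,4^J])=1-q.
\]
These measures arise from the prior $\mu_0+\mu_1$ and the payoff $u(x)=\operatorname{sign}(x-\frac12)$.

Write $M_\alpha(w)=\mu_1\{x:\Phi(x)\leq w\}$. We have $w_0\leq\alpha$, and $w_{j+1}-w_j\leq2\alpha$ by~(\ref{eq:slow}). Thus $M_\alpha=M+O(\alpha)$ on $[0,w_J)$, and each atom of $\mu_1$ other than $4^J$ has mass $O(\alpha)$.

\emph{Regrets of cutoffs.} Put $B=4^J/2$. Take $b\in[0,B]$ and let $w=\Phi(b)<w_J$. The bad type contributes $q\sigma(1-w)$ to $R(b)$. By~(\ref{eq:slow}), a good type $x$ is rejected with probability
\[
F(b-x)=\begin{cases}
1-\sigma+\sigma w+O(\alpha)&\text{if }x\leq b/2,\\
(1-\sigma)(1-\Phi(x))+O(\alpha)&\text{if }x\geq2b.
\end{cases}
\]
In both cases this equals
\[
w\,\mathbf 1\{\Phi(x)\leq w\}+(1-\sigma)\int_w^1\mathbf 1\{\Phi(x)\leq v\}\,dv+O(\alpha).
\]
At most one atom lies in $(b/2,2b)$, and it is not $4^J$, so its mass is $O(\alpha)$. Integrate against $\mu_1$ and replace $M_\alpha$ by $M$, using $1-w_J\leq\alpha$. Uniformly over $b\in[0,B]$, the result is
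\[
R(b)=\rho(\Phi(b))+O(\alpha),\qquad \rho(w):=q\sigma(1-w)+wM(w)+(1-\sigma)\int_w^1M .
\]
Away from the kink of $M$, the derivative $\rho'(w)=wM'(w)-\sigma[q-M(w)]$ is $-\sigma q$ where $M=0$, and is zero where $M>0$. So $\rho$ is nonincreasing and Lipschitz, with $\rho(1)=r$. Since $\Phi(B)\geq1-2\alpha$, it follows that $R(B)=r+O(\alpha)$ and $G(B)\leq2\alpha$.

For $z<0$, unimodality gives $h_1(z)\leq(1-q)f(z)\leq h_0(z)$, so $R(b)$ is nonincreasing for $b\leq0$. Together with the monotonicity of $\rho$, this shows that
\[
\int_a^b(h_0-h_1)=R(a)-R(b)\geq-O(\alpha)\qquad\text{for all }-\infty\leq a<b\leq B .
\]
If $A$ is a union of at most $k$ intervals, then
\[
R(A)-R(B)=\int_{A\cap(-\infty,B)}(h_0-h_1)+\int_{[B,\infty)\setminus A}(h_1-h_0)\geq-O(k\alpha)-qG(B).
\]
This proves the claim about intervals. The case $k=1$ and the inequality $R^c\leq R(B)$ complete (i).

\emph{A better rule.} Accept the signals that lie within $\alpha4^j$ of $4^j$ for some $j\in\{0,\dots,J\}$. The $j$-th window lies to the right of $[4^j/2,\,3\cdot4^j/4]$, and its length is $8\alpha$ times the length of that interval. These comparison intervals are disjoint and $f$ decreases on $(0,\infty)$, so the bad type is accepted with probability at most $8\alpha$. The good type $4^j$ is rejected with probability at most $1-\Phi(\alpha4^j)\leq1-w_j+\alpha\ln\frac1\alpha$. Since $\int(1-\Phi)\,d\mu_1=\int_0^1M_\alpha$,
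\[
R^*\leq\int_0^1M+O\!\left(\alpha\ln\tfrac1\alpha\right).
\]
Let $v=1-r/q$. If $\sigma=1$, then $\int_0^1M=\int_v^1q(1-v/w)\,dw=q\,\psi(r/q)$. If $\sigma=\frac12$, then $\int_0^1M=\int_{v^2}^1q(1-v/\sqrt w)\,dw=q(1-v)^2=r^2/q$.
\end{proof}

The payoff $\pm1$ is not essential. The same $\mu_0,\mu_1$ arise from a payoff proportional to $x-\frac12$ and a prior proportional to $|x-\frac12|^{-1}(\mu_0+\mu_1)(dx)$. The noise may also be taken bounded, as in CH. Conditioning on $|\eps|\leq L$ preserves symmetry and unimodality, and changes all regrets by a uniformly small amount when $L$ is large.

\begin{cor}
\label{cor:constants}
The supremum of $R^c-R^*$ over screening problems and noise densities is
\begin{enumerate}[(i)]
\item $3-2\sqrt2\approx0.172$ for symmetric unimodal noise;
\item $\gamma\approx0.232$ for unimodal noise, where $\gamma\in(0,\frac12)$ solves $\ln(2\gamma)=\gamma-1$.
\end{enumerate}
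\end{cor}

\begin{proof}
At a given $r=R^c$, both bounds in Theorem~\ref{thm:bound} are nonincreasing in $q$, because $\psi$ and $y^2$ are convex and vanish at zero. So it suffices to consider the largest possible value $q=1-r$.

In case (i), $r-r^2/q=3-2q-1/q$, which is maximal at $q=1/\sqrt2$. In case (ii), put $t=2-1/q\in[0,1]$. Then $r-q\,\psi(r/q)=-t\ln t/(2-t)$. The derivative has the sign of $t-2-2\ln t$, which decreases from $+\infty$ to $-1$. At its root, the maximum equals $t/2=\gamma$. Theorem~\ref{thm:sharp} approaches both maxima.
\end{proof}

Suppose next that the decision maker is indifferent before seeing the signal, $\E u(X)=0$, so that $q=\frac12$. Then $V^*=1-2R^*$ and $V^c=1-2R^c$ are the shares of the value of perfect information obtained by the best rule and the best cutoff. In this case the exact frontier extends to noise with any number of peaks.

\begin{cor}
\label{cor:value}
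Let $\E u(X)=0$.
\begin{enumerate}[(i)]
\item If $f$ is symmetric and unimodal, then $V^*\leq2V^c-(V^c)^2$.
\item If $f$ is a mixture of $n$ unimodal densities, with arbitrary modes, and $nV^c\leq1$, then $V^*\leq nV^c\,[1-\ln(nV^c)]$.
\end{enumerate}
Every point of either boundary is a limit of examples in the corresponding class.
\end{cor}

\begin{proof}
Part (i) and its sharpness restate Theorems~\ref{thm:bound} and~\ref{thm:sharp} at $q=\frac12$.

For (ii), write $f=f_1+\dots+f_n$ with nonnegative unimodal $f_j$. The argument for~(\ref{eq:overlap}) gives $\int[f_j(z)-f_j(z-d)]^+dz\leq Q(d)$, because $f_j\leq f$. Thus $1-W\leq\min\{1,nQ\}$. By (\ref{eq:pairs}) and~(\ref{eq:revenue}),
\[
V^*\leq2\int_0^{1/2}\min\left\{1,\frac{nV^c}{1-2s}\right\}ds=nV^c\,[1-\ln(nV^c)].
\]
Sharpness for $n=1$ is Theorem~\ref{thm:sharp}. For general $n$, start from such an example and add to the noise an independent variable uniform on $\{L,2L,\dots,nL\}$. This replaces each of the functions $h_1-h_0$ and $b\mapsto1-2R(b)$ by the average of $n$ translates. The first function is integrable, and its $L^1$ norm is $V^*$. The second vanishes at $\pm\infty$, and its maximum is $V^c$. As $L\to\infty$, the new values therefore converge to $V^*$ and $V^c/n$.
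\end{proof}

For an initially indifferent decision maker, a cutoff thus secures at least half of the value of the signal under symmetric unimodal noise, and one half is the best constant. No positive fraction is guaranteed across all unimodal noise. With many peaks, $V^*$ can be close to $1$ while $V^c$ is close to $0$. So without a restriction on the noise, the supremum in Corollary~\ref{cor:constants} is the trivial value $\frac12$.

\section{A fixed noise distribution}
\label{sec:fixed}

From now on, the noise is given and only the screening problem varies. The next lemma reduces the analysis to one bad type and one good type. For $s>t$ with $G(s)>0$ and $F(t)>0$, define
\[
\omega(s,t)=\int\min\left\{\frac{f(z+s)}{G(s)},\frac{f(z+t)}{F(t)}\right\}dz .
\]

\begin{lemma}
\label{lem:twopoint}
Fix any pdf $f$ and a screening problem with $R^c>0$. There exist a number $\eta\geq R^c/2$ and random variables $S>T$, with $G(S)>0$ and $F(T)>0$, such that
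\[
R^*\geq\eta\,\E\,\omega(S,T)\qquad\text{and}\qquad \eta\,\E\left[\frac1{G(S)}+\frac1{F(T)}\right]\leq1 .
\]
\end{lemma}

\begin{proof}
Both $m_0$ and $m_1$ are positive. As $b$ rises, $\int G(b-x)\,\mu_0(dx)$ falls continuously from $m_0$ to $0$, and $\int F(b-x)\,\mu_1(dx)$ rises continuously from $0$ to $m_1$. Choose $b$ at which they share a value $\eta$. Then $2\eta=R(b)\geq R^c$.

Draw $X_0$ from $G(b-x)\mu_0(dx)/\eta$ and, independently, $X_1$ from $F(b-x)\mu_1(dx)/\eta$. Put $S=b-X_0$ and $T=b-X_1$. The measures $\mu_0,\mu_1$ cannot both have an atom at $\theta$, so $S>T$ almost surely. By construction,
\[
h_0(b+z)\geq\eta\,\E\frac{f(z+S)}{G(S)},\qquad h_1(b+z)\geq\eta\,\E\frac{f(z+T)}{F(T)}.
\]
Taking the minimum and integrating over $z$ proves the first inequality. The second follows from $\eta\,\E[1/G(S)]\leq m_0$ and $\eta\,\E[1/F(T)]\leq m_1$.
\end{proof}

Two invariances are used below. Multiplying $\mu_0$ and $\mu_1$ by a common constant multiplies all regrets by it, so two-point problems need not be normalized when regrets are compared by their ratio. Also, the \emph{reflection} that replaces $X$, $\eps$, $u(x)$ by $-X$, $-\eps$, $-u(-x)$ exchanges good and bad types and preserves $R^*$ and $R^c$.

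Say that the tails of the noise have a \emph{bounded half-life} if there is $L>0$ such that
\begin{equation}
\label{eq:half}
G(t+L)\leq\tfrac12G(t)\quad\text{and}\quad F(-t-L)\leq\tfrac12F(-t)\qquad\text{for all }t\geq0 .
\end{equation}

\begin{thm}
\label{thm:factor}
Let $f$ be unimodal with $\sup f<\infty$. There is a constant $C$ such that $R^c\leq CR^*$ in every screening problem if and only if the tails have a bounded half-life. The ``only if'' part holds for every pdf.
\end{thm}

\begin{proof}
\emph{Only if.} Suppose (\ref{eq:half}) fails. Each of its two conditions is preserved when $L$ increases, so by reflection we may assume that the condition on $G$ fails for every $L$. Fix $\delta\in(0,1)$ and take $L>0$ with $\Pr(|\eps|>L)\leq\delta$. Some $t\geq0$ satisfies $G(t+2L)>(1-\delta)G(t)$, since iterating the opposite inequality would give a half-life.

Put a bad mass $1$ at $0$ and a good mass $p=G(t+2L)>0$ at $t+L$. A cutoff $b\leq t+2L$ has regret at least $p$. A higher cutoff has regret at least $pF(L)\geq p(1-\delta)$. Accepting $[t,t+2L]$ has regret at most $G(t)-p+p\delta\leq2p\delta/(1-\delta)$. Any valid $C$ is therefore at least $(1-\delta)^2/(2\delta)$, which is unbounded as $\delta\to0$.

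\emph{If.} First take a bad mass $m_0$ at $0$ and a good mass $m_1$ at $d>0$. By reflection, it suffices to treat $m_0\geq m_1$. Set $f(0)=\sup f$. If $f$ vanishes on $(0,\infty)$, then $h_0\geq h_1$ to the left of zero and $h_0=0$ to the right, so $R^c=R^*$.

Otherwise choose $\delta\in(0,L]$ with $\lambda:=f(2\delta)>0$. Let $\hat f=\min\{f,\lambda\}$ and $K=\sup f/\lambda$, so that $f/K\leq\hat f\leq f$. The function $\hat f$ is nondecreasing on $(-\infty,2\delta]$ and nonincreasing on $[0,\infty)$. Hence
\[
D(z)=m_0\hat f(z)-m_1\hat f(z-d)
\]
is nonnegative for $z\leq0$ and nonincreasing on $[0,d+2\delta]$. Choose $c\in[0,d+2\delta]$ such that $D\geq0$ on $(-\infty,c)$ and $D\leq0$ on $(c,d+2\delta)$. Now use $R^*\geq\int\min\{m_0\hat f(z),m_1\hat f(z-d)\}\,dz$.

If $c\geq d+\delta$, the interval $(d,d+\delta)$ gives $R^*\geq m_1\lambda\delta\geq\lambda\delta R^c$. If $c<d+\delta$, the interval $(-\infty,c+\delta)$ gives
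\[
KR^*\geq m_1F(c-d)+m_0[G(c)-G(c+\delta)].
\]
Because $f$ is nonincreasing beyond $c$,
\[
G(c)-G(c+\delta)\geq\frac\delta L[G(c)-G(c+L)]\geq\frac{\delta}{2L}G(c).
\]
So $KR^*\geq\frac\delta{2L}R(c)$. In all cases $R^c\leq C_0R^*$, with $C_0$ depending only on $f$.

Apply this to a bad mass $1/G(s)$ at $-s$ and a good mass $1/F(t)$ at $-t$. The optimal regret is $\omega(s,t)$. A cutoff $b\leq0$ loses at least $1$ on the bad type, and a cutoff $b\geq0$ loses at least $1$ on the good type. Thus $\omega\geq1/C_0$, and Lemma~\ref{lem:twopoint} gives $R^c\leq2C_0R^*$ in every screening problem.
\end{proof}

Reversals over a wide range of signals are compatible with a constant factor. A mixture of two different exponential densities is strictly log-convex, so Corollary~8 in H applies to it, but it also satisfies~(\ref{eq:half}). Pareto, lognormal and Student noise violate~(\ref{eq:half}), so each of them allows an arbitrarily large ratio $R^c/R^*$. For power tails, the next theorem finds the exact order of the worst case. It does not assume unimodality.

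\begin{thm}
\label{thm:pareto}
Fix $\alpha>0$. Suppose $f(t)(1+|t|)^{1+\alpha}$ lies between two positive constants, either for all real $t$, or for all $t\geq0$ with $f=0$ on $(-\infty,0)$. There is a constant $C$, depending only on $f$, such that every screening problem satisfies
\[
R^c\leq C\,(R^*)^{\frac{1+\alpha}{2+\alpha}} .
\]
The reverse inequality, with another positive constant, holds along a sequence of two-point problems in which $0<R^*\to0$.
\end{thm}

\begin{proof}
Here $c$ and $C$ denote positive constants that depend only on $f$ and may change between occurrences. The main step is the estimate
\begin{equation}
\label{eq:omega}
\omega(s,t)\geq c\,\min\{G(s),F(t)\}^{1/(1+\alpha)} .
\end{equation}
Let $d=s-t$. In the two-sided case, assume by reflection that $G(s)\leq F(t)$. Either $s\geq d/2$ or $t\leq-d/2$, so $G(s)\leq C(1+d)^{-\alpha}$. In the one-sided case, $F(t)>0$ forces $s>d$, and the same bound holds. Thus $g:=G(s)$ satisfies $1+d\leq Cg^{-1/\alpha}$.

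Put $\ell=g^{-1/(\alpha+\alpha^2)}$, which lies in $[1,g^{-1/\alpha}]$. For $y\in[0,\ell]$,
\[
f(y)\geq c\,\ell^{-1-\alpha}=c\,g^{1/\alpha},\qquad \frac{f(y+d)}g\geq\frac{c\,(1+d+\ell)^{-1-\alpha}}{g}\geq c\,g^{1/\alpha}.
\]
Substitute $y=z+t$ in the definition of $\omega$ and use $F(t)\leq1$. This gives $\omega(s,t)\geq c\,\ell g^{1/\alpha}=c\,g^{1/(1+\alpha)}$, which proves~(\ref{eq:omega}).

Suppose $R^c>0$. Take $\eta,S,T$ from Lemma~\ref{lem:twopoint} and let $Y=1/G(S)+1/F(T)$. By~(\ref{eq:omega}), Jensen's inequality and $\E Y\leq1/\eta$,
\[
R^*\geq c\,\eta\,\E\big[Y^{-1/(1+\alpha)}\big]\geq c\,\eta^{\frac{2+\alpha}{1+\alpha}}\geq c\,(R^c)^{\frac{2+\alpha}{1+\alpha}} .
\]

For the reverse inequality, put a bad mass $1$ at $0$ and a good mass $p=G(2d)$ at $d\geq1$. Then $c\,d^{-\alpha}\leq p\leq Cd^{-\alpha}$. Normalizing divides regrets by $1+p\leq2$, which only affects the constants. A cutoff $b\leq2d$ has regret at least $p$, and a higher one has regret at least $pF(1)$. So $R^c\geq c\,d^{-\alpha}$, and $R^*>0$ by the first part. Accepting $[d-a,d+a]$ with $a=\frac12d^{1/(1+\alpha)}\leq d/2$ gives
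\[
R^*\leq Ca\,d^{-1-\alpha}+Cp\,a^{-\alpha}\leq C\,(d^{-\alpha})^{\frac{2+\alpha}{1+\alpha}}\leq C\,(R^c)^{\frac{2+\alpha}{1+\alpha}} .
\]
Let $d\to\infty$.
\end{proof}

For Student noise, $\alpha$ is the number of degrees of freedom, so Cauchy noise has exponent $2/3$. As $\alpha\to0$, the exponent tends to the value $1/2$ of Theorem~\ref{thm:bound}.

\section{Discussion}

The bounds let a decision maker assess non-monotone rules without knowing the prior or the exact noise distribution. Consider an editor whose best cutoff on referee scores misjudges $20\%$ of submissions, so that $q\leq0.8$. If referee errors are symmetric and unimodal, no use of the same scores misjudges fewer than $5\%$. If the errors are only unimodal, the floor is about $2.7\%$. Neither floor can be raised without further assumptions. If the errors can have many peaks, there is no positive floor.

The examples that approach the frontier spread types and errors over many orders of magnitude, and their optimal rules accept many separate ranges of scores. For a given noise distribution, Section~\ref{sec:fixed} is the more relevant guide. Exponential and Pareto noise both meet the weak reversal condition in H, but their costs differ. Exponential noise is log-concave, so a cutoff is optimal. Under Pareto noise, the regret of the best cutoff can be an arbitrarily large multiple of the optimal regret when good candidates are rare and far better than the rest.

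Two questions are left open. One is the exact frontier for noise with several peaks when the decision maker is not initially indifferent. The other is the corresponding frontier when a fixed fraction of the candidates must be accepted.

\end{document}
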